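\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\cone}{\overline{\Gamma}{}^{*}}
\newcommand{\Xin}{X^{\mathrm{in}}}
\newcommand{\Xout}{X^{\mathrm{out}}}

\begin{document}
\title{Undecidability of the Private Key Capacity of General Pairwise-Independent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a pairwise-independent network (PIN) of arbitrary topology. Alice and Bob use unlimited public discussion to generate a key that must be hidden from each of the non-colluding relays. If no two relays are linked, the capacity is known to equal a cut-set bound. We show that links between relays make the problem as hard as characterizing all information inequalities. For every polymatroid $h$ on $N$ elements, we construct a PIN whose gap to the cut-set bound equals, within a factor $2N+17$, the distance from $h$ to the closure of the set of entropy vectors. Consequently, no algorithm decides whether the capacity equals the cut-set bound, even for simple graphs with one fair bit per link. On a fixed graph with $53$ relays, the capacity is not a piecewise linear function of the link rates, and for suitable rates linear discussion is strictly suboptimal. Half of the cut-set bound is always achievable. Finally, the undecidability extends to the optimal multiplexing gain of training-based key generation in wireless networks.
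\end{abstract}

\section{Introduction}\label{i}
In a pairwise-independent network (PIN) \cite{ye,nitinawarat}, the terminals are the vertices of a graph, and each link supplies its two ends with correlated observations, independently of the other links. It is an instance of the source model of key generation \cite{ahlswede,cn04}. It describes both reciprocal wireless channels \cite{lai} and networks of quantum key distribution links \cite{kato}. When the set of compromised helpers is known in advance, the key capacity is given by a linear program of Csisz\'ar and Narayan \cite{cn04}.

Usually one does not know which relay is curious, so a single key has to be hidden from each of them. Xu, Ding and Dai \cite{xu} solved this problem for $M$ relays that are linked only to Alice and Bob. They found the capacity $\sum_i I_i-\max_i I_i$, where $I_i$ is the smaller of the two link rates of relay $i$. This is the minimum cut that remains after the most useful relay is deleted, and the same quantity is an upper bound on any graph. Links between relays were set aside in \cite{xu} as being of no use, but they can matter. Two disjoint three-hop paths of unit rate have capacity one, and have capacity zero without their middle links. The natural next question is whether the cut-set bound, or some refinement of it, gives the capacity of every PIN.

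Existing works offer evidence in both directions. For a key of one field symbol, with one symbol per link, the cut condition is sufficient \cite{ando}. Positive results against eavesdropping nodes are also known under connectivity assumptions \cite{sayyari}. On the other hand, the cut-set bound can fail in secure network coding on directed networks \cite{cui}. Chan and Grant \cite{chan} encoded almost entropic functions in directed secure multicast problems. Huang, Ho, Langberg and Kliewer \cite{huang} reduced multiple unicast to directed secure unicast with one tapped edge. These converses rely on the directions of the edges and on the absence of any other communication. A PIN has neither property, and its protocols can do more than network codes on the same graph \cite{kato}.

In this paper, we answer the question in the negative. To every polymatroid $h$ we associate a PIN that attains its cut-set bound if and only if $h$ is almost entropic. More precisely, the gap to the bound is comparable to the distance from $h$ to the almost entropic cone (Theorem \ref{main}). With a theorem of Yashfe \cite{yashfe}, this shows that attainment of the bound is undecidable. With a theorem of Mat\'u\v{s} \cite{matus}, it rules out a linear programming formula even on one fixed graph.

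We borrow from \cite{chan,huang} the idea that a tapped connection forces a one-time pad to be delivered to both of its ends. The main new step is a converse that recovers the directions of the links from an arbitrary interactive protocol. Near the cut-set bound, each relay of our network except one must act as an almost invertible map from its incoming links to its outgoing links. No relay is assumed to be trusted.

We then turn to wireless networks whose terminals generate keys from channel estimates, as in \cite{lai,xu}. On any graph, the optimal multiplexing gain of such schemes equals the capacity of the PIN with one bit per link. Hence it is also undecidable whether this gain meets the cut-set bound.

\section{Pairwise Independent Network Model}\label{ii}
Let $G$ be a finite undirected graph with link set $E$. Its vertices are Alice ($A$), Bob ($B$) and $M\geq1$ relays. The ends of a link $e=\{v,w\}$ observe $n$ i.i.d.\ copies of $Y_{e,v}$ and $Y_{e,w}$, respectively, and different links are independent. The \emph{rate} of $e$ is $c_e=I(Y_{e,v};Y_{e,w})$, and $c(J)=\sum_{e\in J}c_e$. Source alphabets are finite except in Section \ref{iv}. Logarithms are binary.

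A PIN is \emph{noiseless} if both ends of each link $e$ observe the same string $X_e$ of $\lfloor nc_e\rfloor$ fair bits. In that case we write $X_J=(X_e)_{e\in J}$. The set of links at $v$ is $E_v$, and $X_v$ denotes all the source observations of $v$.

The remaining definitions are as follows.
\begin{itemize}
\item Each terminal $v$ has independent private randomness $\Omega_v$. The terminals speak in a fixed order for any finite number of rounds. In round $l$, the speaker $v$ publishes a finite-valued function $F_l$ of $(X_v,\Omega_v,F^{l-1})$. There is no rate limit. Everyone, including Eve, receives the transcript $F$.
\item The \emph{view} of $v$ is $V_v=(X_v,\Omega_v,F)$. Alice and Bob compute $K_A,K_B\in\mathcal K$ from their views.
\item A rate $R$ is \emph{achievable} if there are codes with $n\to\infty$ and $\log|\mathcal K|=nR+o(n)$ such that
\begin{align}
&\Pr(K_A\neq K_B)\to0,\label{rel}\\
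&H(K_A|V_v)\geq nR-o(n)\ \text{ for every relay }v.\label{sec}
\end{align}
Condition \eqref{sec} expresses uniformity, secrecy from Eve, and secrecy from each individual relay. The \emph{private key capacity} $C(G)$ is the supremum of the achievable rates.
\item Let $\lambda(G-v)$ be the minimum rate of an $A$--$B$ cut after relay $v$ is deleted. The \emph{cut-set bound} is
\begin{equation}
U(G)=\min_{v\text{ relay}}\lambda(G-v).
\end{equation}
\item A \emph{polymatroid} on $[N]=\{1,\dots,N\}$ is a real, nondecreasing, submodular set function $h$ with $h(\emptyset)=0$. Let $\cone_N$ be the closure of the set of functions $S\mapsto H(T_S)$, where $T_1,\dots,T_N$ are finite random variables. It is a convex cone \cite{zy}, and its members are called \emph{almost entropic}. Put
\begin{equation}
\delta(h)=\min_{\hat h\in\cone_N}\ \max_{S\subseteq[N]}|h(S)-\hat h(S)|.
\end{equation}
\end{itemize}

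\section{Private Key Capacity of the General PIN Model}\label{iii}
We first define a noiseless PIN $G_h$ for each polymatroid $h$ on $[N]$. Its relays are
\begin{itemize}
\item an \emph{input relay} $p_j$ for each $j\in[N]$;
\item an \emph{output relay} $q_S$ for each nonempty $S\subseteq[N]$;
\item a \emph{test relay} $z=(S,i)$ for each $i\in S\subseteq[N]$;
\item a \emph{dealer} $d$ and a \emph{plain relay} $o$.
\end{itemize}
There are $m=N2^{N-1}$ test relays. The test relays, $d$ and $o$ are called \emph{central}.

For $z=(S,i)$, list $S$ with $i$ first and the other elements in increasing order. For $j\in S$, let $S_{j,z}$ be the set of elements listed before $j$, and put
\begin{equation}
c_{j,z}=h(S_{j,z}\cup\{j\})-h(S_{j,z}).
\end{equation}
Writing $h(j)$ for $h(\{j\})$, we have
\begin{equation}\label{greedy}
0\leq c_{j,z}\leq h(j),\quad c_{i,z}=h(i),\quad \sum_{j\in S}c_{j,z}=h(S).
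\end{equation}
Set $c_{j,z}=0$ for $j\notin S$, and let $D=\sum_S|S|h(S)=\sum_{j,z}c_{j,z}$. The links of $G_h$ are given in the following table.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l}
Link & Rate\\ \hline
$A$--$p_j$ & $\sum_z c_{j,z}$\\
$p_j$--$z$, for $z=(S,i)$ and $j\in S$ & $c_{j,z}$\\
$z$--$q_S$, for $z=(S,i)$ & $h(S)$\\
$q_S$--$B$ & $|S|h(S)$\\
$A$--$y$ and $y$--$B$, for central $y$ & $D$\\
$d$--$p_j$ & $h(j)$\\
$d$--$q_S$ & $h(S)$
\end{tabular}
\end{center}
The graph depends only on $N$, and the rates are linear in $h$.

\begin{theorem}\label{main}
For every polymatroid $h$ on $[N]$, we have $U(G_h)=(m+2)D$ and
\begin{equation}\label{gap}
\frac{\delta(h)}{2N+17}\leq U(G_h)-C(G_h)\leq(2N+1)\,\delta(h).
\end{equation}
In particular, $C(G_h)=U(G_h)$ if and only if $h$ is almost entropic.
\end{theorem}
\begin{IEEEproof}
The links at Alice have total rate $(m+3)D$, and so do those at Bob. Deleting $d$ therefore leaves a cut of rate $(m+2)D$. Conversely, saturating the first five rows of the table gives a flow of value $(m+3)D$. Deleting a relay that is not a test relay destroys at most $D$ of this flow. Deleting $z=(S,i)$ destroys $D+h(S)$, but by \eqref{greedy} the part $h(S)$ can be rerouted along the paths $p_j$--$d$--$q_S$. Thus $U(G_h)=(m+2)D$. We denote this number by $U$ in the next two subsections.

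The right inequality of \eqref{gap} is proved in Section \ref{ach}, where the dealer turns random variables with entropies close to $h$ into pads. The left inequality is proved in Section \ref{conv}, where such variables are extracted from an arbitrary code.
\end{IEEEproof}

\subsection{Proof of Achievability}\label{ach}
The scheme is summarized in Algorithm 1. To \emph{send} a string over a link means to publish its XOR with unused bits of that link.

\begin{figure}[htbp]
\hrulefill

{\bf Algorithm 1:} Key Generation with Dealt Pads

\hrulefill

Step 1: Key Agreement:
\begin{itemize}
\item The dealer distributes correlated pads to the input and output relays.
\item Alice sends random strings to Bob along all paths $A$--$y$--$B$ and $A$--$p_j$--$z$--$q_S$--$B$. On the latter paths, $p_j$ adds a pad and $q_S$ removes it.
\end{itemize}

Step 2: Key Distillation:
\begin{itemize}
\item After many repetitions of Step 1, Alice and Bob correct errors and hash their strings to a key.
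\end{itemize}
\hrulefill
\end{figure}

\subsubsection{Key Agreement}
Fix $\eta>\delta(h)$. Choose finite random variables $T_1,\dots,T_N$ with $|H(T_S)-h(S)|<\eta$ for all $S$. For $z=(S,i)$ and $j\in S$, it follows that
\begin{equation}\label{sw}
H(T_j|T_{S_{j,z}})<c_{j,z}+2\eta .
\end{equation}
The dealer privately draws $n$ i.i.d.\ copies $T^n$ of $(T_1,\dots,T_N)$.

{\bf Codebook generation:} By independent random binnings, assign to $T_j^n$ an index $\Lambda_j$ of $\lfloor2n\eta\rfloor$ bits and, for each $z$, an index $\Pi_{j,z}$ of $\lfloor nc_{j,z}\rfloor$ bits. By \eqref{sw} and the Slepian--Wolf argument \cite{sw}, $T_j^n$ can be decoded from $(\Lambda_j,\Pi_{j,z},T^n_{S_{j,z}})$ with vanishing average error probability whenever $j\in S$. Fix binnings for which all these error probabilities vanish.

Write $\Lambda=(\Lambda_j)_{j\in[N]}$ and $\Pi_z=(\Pi_{j,z})_{j\in S}$. Successive decoding recovers $T_S^n$ from $(\Lambda,\Pi_z)$. Fano's inequality then gives
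\begin{align}
H(\Pi_z|\Lambda)&\geq nH(T_S)-H(\Lambda)-o(n)\nonumber\\
&\geq n\big(h(S)-(2N+1)\eta\big)-o(n).\label{pad}
\end{align}

{\bf Transmission and decoding:} The dealer publishes $\Lambda$. It sends $\Pi_{(\{j\},j)}$ to $p_j$ and $\Pi_{(S,\min S)}$ to $q_S$, which the rates $h(j)$ and $h(S)$ permit. Relay $p_j$ decodes $T_j^n$ and computes estimates $\hat\Pi_{j,z}$ of all its pads. Relay $q_S$ decodes $T_S^n$ and computes estimates of $\Pi_{(S,i)}$ for all $i\in S$. All the estimates are correct with probability tending to one.

Alice draws independent uniform strings $W^0_y$ of $\lfloor nD\rfloor$ bits, for each central $y$, and $W_{j,z}$ of $\lfloor nc_{j,z}\rfloor$ bits. Their collection $W$ has entropy $n(m+3)D-O(1)$. She sends $W_y^0$ to Bob through $y$, and she sends $W_{j,z}$ to $p_j$. Relay $p_j$ sends $W_{j,z}\oplus\hat\Pi_{j,z}$ through $z=(S,i)$ to $q_S$. That relay removes its estimate of the pad and sends the result to Bob. Bob's estimate $\hat W$ satisfies $H(W|\hat W)=o(n)$.

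{\bf Analysis of the secrecy constraints:} Every plaintext is a function of $(W,T^n)$, and every link bit is used at most once. Hence the published XORs are jointly uniform and independent of $(W,T^n)$. A relay therefore learns about $W$ only from $\Lambda$, its private randomness, and the plaintexts on its own links.

For $d$, $o$, $p_j$ and $q_S$, these data are functions of $T^n$ and at most $nD$ bits of $W$. So $I(W;V_v)\leq nD$ for these relays. A test relay $z=(S,i)$ sees $\Lambda$, $W_z^0$ and the masked strings, which have at most $nh(S)$ bits. By \eqref{pad} and Fano's inequality,
\begin{align*}
I(W;V_z)&\leq nD+nh(S)-H(\hat\Pi_z|\Lambda)\\
&\leq nD+n(2N+1)\eta+o(n).
\end{align*}
Thus every relay $v$ satisfies
\begin{equation}\label{equiv}
H(W|V_v)\geq n\big(U-(2N+1)\eta\big)-o(n).
\end{equation}

\subsubsection{Key Distillation}
We use the random binning step of \cite{xu} in the following standard form.
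\begin{lemma}\label{distill}
Suppose that a protocol of block length $n$ on a PIN $G$ gives finite random variables $W$ to Alice and $\hat W$ to Bob. Then
\begin{equation}\label{dist}
nC(G)\geq\min_{v\text{ relay}}H(W|V_v)-H(W|\hat W).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $r$ be the right side of \eqref{dist}. We may assume $r>0$; take $0<\gamma<r/2$. Repeat the protocol $k$ times. Alice publishes a bin index of $W^k$ of rate $H(W|\hat W)+\gamma$, from which Bob recovers $W^k$ with high probability. Both apply a random hash of rate $r-2\gamma$. For each relay, privacy amplification \cite{bennett} shows that the expected variational distance from a uniform key independent of its view tends to zero as $k\to\infty$. There are finitely many relays, so one sequence of hashes serves all of them.
\end{IEEEproof}

Apply the lemma to \eqref{equiv}, let $n\to\infty$, and then let $\eta\downarrow\delta(h)$. This gives $C(G_h)\geq U-(2N+1)\delta(h)$.

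\subsection{Proof of Converse}\label{conv}
Two properties of public discussion are needed. The first is classical \cite{ahlswede}. The second is a conditional form of the interactive communication inequality of \cite{cn08}.

\begin{lemma}\label{talk}
Consider any code for a noiseless PIN, and let $J\subseteq E$.
\begin{itemize}
\item[i)] If deleting $J$ separates $A$ from $B$, then $H(K_A|X_J,F)\leq H(K_A|K_B)$.
\item[ii)] With the sum taken over all terminals,
\[
\sum_v H(X_v|X_{J\cap E_v},F)\leq H(X_{E\setminus J})+H(X_E|X_J,F).
\]
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The indicator of an event $\{F^l=f^l\}$ is a product over $v$ of functions of $(X_v,\Omega_v)$.

For i), split the terminals into Alice's component of $G-J$ and the rest. Given $X_J$, the initial data of the two groups are independent. By the product form, they remain independent given $(X_J,F)$. Hence $H(K_A|X_J,F)=H(K_A|X_J,F,K_B)$, and the claim follows.

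For ii), let $v$ be the speaker in round $l$. By the product form, the law of $\Omega_v$ given $(X_E,F^{l-1})$ depends only on $(X_v,F^{l-1})$. Therefore
\begin{align*}
&I(X_E;F_l|F^{l-1},X_J)\\
&\quad=H(F_l|F^{l-1},X_J)-H(F_l|F^{l-1},X_v)\\
&\quad\leq I(X_v;F_l|F^{l-1},X_{J\cap E_v}).
\end{align*}
Summing over $l$ gives $I(X_E;F|X_J)\leq\sum_vI(X_v;F|X_{J\cap E_v})$. Each link has two ends, so $\sum_vH(X_v|X_{J\cap E_v})=2H(X_{E\setminus J})$. Expanding the mutual informations yields ii).
\end{IEEEproof}

Now take codes for $G_h$ of rate $R=U-\epsilon$ that satisfy \eqref{rel}, and that satisfy \eqref{sec} \emph{for the central relays}. No other secrecy constraint will be used. We prove that $\delta(h)\leq(2N+17)\epsilon$.

Put $K=K_A$. Pass to a subsequence along which
\[
\HH(\cdot)=\lim_{n\to\infty}\tfrac1nH(\cdot\,|F)
\]
exists for every collection formed from $K$ and the link strings. Conditional entropies and mutual informations $\II$ are defined from $\HH$ as usual, and they obey the Shannon inequalities. We have $\HH(X_e)\leq c_e$. By \eqref{sec}, Lemma \ref{talk} i) and Fano's inequality,
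\begin{align}
\HH(K|X_y)&=R&&\text{for central }y,\label{f1}\\
\HH(K|X_J)&=0&&\text{if $J$ separates $A$ from $B$.}\label{f2}
\end{align}

{\bf The links at Alice and Bob:} For central $y$, let $\alpha_y$ and $\beta_y$ be the strings on $A$--$y$ and $y$--$B$. Alice's links other than $A$--$y$ have total rate $U$. By \eqref{f1} and \eqref{f2},
\begin{equation}\label{alice}
R\leq\HH(X_A|X_y)\leq\HH(X_A|\alpha_y)\leq U,
\end{equation}
and the same holds with $X_B,\beta_y$ in place of $X_A,\alpha_y$. Thus $\epsilon\geq0$, and
\begin{align}
\II(X_A;X_y|\alpha_y)&\leq\epsilon,\label{a}\\
\HH(X_B|K,\beta_o)=\HH(X_B|\beta_o)-\HH(K|\beta_o)&\leq\epsilon.\label{b}
\end{align}

{\bf Four tight cuts:} For bookkeeping, orient the links outside $E_d$ along the paths $A$--$p_j$--$z$--$q_S$--$B$ and $A$--$y$--$B$. Among these links, let
\begin{itemize}
\item $J_1$ consist of those leaving $A$;
\item $J_2$ consist of those entering $o$ or a test relay;
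\item $J_3$ consist of those leaving $o$ or a test relay;
\item $J_4$ consist of those entering $B$.
\end{itemize}
These sets cover $E\setminus E_d$. Each has rate $U$, and each $J_k\cup E_d$ separates $A$ from $B$. By \eqref{f1} and \eqref{f2},
\begin{equation}\label{cuts}
\HH(X_{J_k}|X_d)=R+\HH(X_{J_k}|K,X_d)\leq U.
\end{equation}
So $\HH(X_{J_k}|K,X_d)\leq\epsilon$ for each $k$, and
\begin{equation}\label{all}
\HH(X_E|X_d)\leq R+4\epsilon=U+3\epsilon.
\end{equation}
Moreover, every family $\mathcal J$ of disjoint subsets of one $J_k$ satisfies
\begin{equation}\label{unif}
\sum_{J\in\mathcal J}\big(c(J)-\HH(X_J|X_d)\big)\leq\epsilon.
\end{equation}
Indeed, the terms are nonnegative, so $\mathcal J$ may be completed to a partition of $J_k$. Subadditivity and $\HH(X_{J_k}|X_d)\geq R$ then give \eqref{unif}.

{\bf The relays are almost invertible:} For a relay $v\neq d$, let $\Xin_v$ and $\Xout_v$ collect the strings on its incoming and outgoing links. Both groups have the same total rate $t_v$. Let $Z_v$ be the string on $d$--$v$, or a constant if there is no such link.

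Apply Lemma \ref{talk} ii) with $J=E_d$. The term of $d$ vanishes, and those of $A$ and $B$ are each at least $U-\epsilon$ by \eqref{alice}. Counting each link at its head gives $c(E\setminus E_d)=U+\sum_vt_v$. Here and below, $v$ ranges over the relays other than $d$. With \eqref{all}, we obtain
\begin{equation}\label{five}
\sum_v\big(\HH(\Xin_v,\Xout_v|Z_v)-t_v\big)\leq5\epsilon.
\end{equation}

Divide these relays into three classes: the input relays, the test relays together with $o$, and the output relays. The incoming links of the three classes form disjoint families in $J_1$, $J_2$ and $J_3$, respectively. Since $Z_v$ is part of $X_d$, \eqref{unif} gives
\[
\sum_v\big(t_v-\HH(\Xin_v|Z_v)\big)\leq3\epsilon.
\]
The same bound holds for the outgoing links, using $J_2$, $J_3$ and $J_4$. Define
\[
\varphi_v=\HH(\Xout_v|\Xin_v,Z_v),\quad\psi_v=\HH(\Xin_v|\Xout_v,Z_v).
\]
Adding each of the two bounds to \eqref{five}, we get
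\begin{equation}\label{inv}
\sum_v\varphi_v\leq8\epsilon,\qquad\sum_v\psi_v\leq8\epsilon.
\end{equation}

{\bf Extraction of an entropy vector:} Put $g(\cdot)=\HH(\cdot\,|X_A)$ and
\begin{equation}\label{hhat}
\hat h(S)=g\big((Z_{p_j})_{j\in S}\big).
\end{equation}
For each $n$, the function $S\mapsto H((Z_{p_j})_{j\in S}|X_A,F)$ is an average of entropy vectors. Since $\cone_N$ is a closed convex cone, $\hat h\in\cone_N$. It remains to compare $\hat h(S)$ with $h(S)$ for nonempty $S$.

For $z=(S,i)$, let $L_{j,z}$ be the string on $p_j$--$z$, let $L_z=(L_{j,z})_{j\in S}$, and let $L'_z$ be the string on $z$--$q_S$. Let $L$ be any subcollection of $L_z$, with total rate $c(L)$. By \eqref{unif}, $\HH(L,\alpha_z)\geq c(L)+D-\epsilon$, so $\HH(L|\alpha_z)\geq c(L)-\epsilon$. Now \eqref{a} gives
\begin{equation}\label{noisy}
g(L)=\HH(L|\alpha_z)-\II(L;X_A|\alpha_z)\geq c(L)-2\epsilon.
\end{equation}
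The incoming string of $p_j$ is part of $X_A$, and hence
\begin{equation}\label{fwd}
g(L_{j,z}|Z_{p_j})\leq\varphi_{p_j}.
\end{equation}
From \eqref{greedy}, \eqref{inv}, \eqref{noisy} and \eqref{fwd},
\begin{equation}\label{lower}
\hat h(S)\geq g(L_z)-\sum_{j\in S}\varphi_{p_j}\geq h(S)-10\epsilon.
\end{equation}

For the upper bound, we work backwards from Bob. By \eqref{f2}, $g(K)=0$, and by the definition of $\varphi_o$, $g(\beta_o)\leq\varphi_o$. So \eqref{b} gives
\begin{equation}\label{u1}
g(X_B)\leq\varphi_o+\epsilon.
\end{equation}
The outgoing string of $q_S$ and the strings $\beta_z$ are parts of $X_B$. Therefore
\begin{align}
g\big((L'_{(S,i)})_{i\in S}\,\big|\,Z_{q_S},X_B\big)&\leq\psi_{q_S},\label{u2}\\
g(L_z|L'_z,X_B)&\leq\psi_z.\label{u3}
\end{align}
Finally, for $z=(S,i)$ the links $p_i$--$z$ and $d$--$p_i$ have the same rate $h(i)$. By \eqref{noisy} and \eqref{fwd},
\begin{align}
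g(Z_{p_i}|L_{i,z})&=g(Z_{p_i})+g(L_{i,z}|Z_{p_i})-g(L_{i,z})\nonumber\\
&\leq\varphi_{p_i}+2\epsilon.\label{u4}
\end{align}
Apply the chain rule in the order $Z_{q_S}$, $X_B$, $(L'_{(S,i)})_{i\in S}$, $(L_{(S,i)})_{i\in S}$, $(Z_{p_i})_{i\in S}$. Using $g(Z_{q_S})\leq h(S)$, then \eqref{u1}--\eqref{u4}, and then \eqref{inv}, we find
\begin{align}
\hat h(S)&\leq h(S)+\varphi_o+\epsilon+\psi_{q_S}\nonumber\\
&\qquad+\sum_{i\in S}\big(\psi_{(S,i)}+\varphi_{p_i}+2\epsilon\big)\nonumber\\
&\leq h(S)+(2N+17)\epsilon.\label{upper}
\end{align}
By \eqref{lower} and \eqref{upper}, $\delta(h)\leq(2N+17)\epsilon$. Letting $R$ approach $C(G_h)$ completes the proof of Theorem \ref{main}.

\subsection{Consequences for the Capacity}
A \emph{unit PIN} is a noiseless PIN on a simple graph in which every link has rate one. Its cut-set bound is an integer and can be computed in polynomial time.

\begin{corollary}\label{undec}
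No algorithm decides, given a unit PIN $G$, whether $C(G)=U(G)$.
\end{corollary}
\begin{IEEEproof}
For an integer polymatroid $h$, replace each link of $G_h$ of rate $c$ by $c$ two-hop paths of unit rate, each through a new relay. This gives a unit PIN $G'_h$. Every link of $G_h$ has a relay as one of its ends, and a flow that avoids this relay need not use the new relays on that link. So $U(G'_h)=U(G_h)$.

Algorithm 1 runs on $G'_h$ with the new relays forwarding plaintexts. Each new relay sees only plaintexts that one old relay also sees, so \eqref{equiv} still holds.

Conversely, every link of $G_h$ has an end that is not a central relay. Let this end simulate the new relays on that link. It draws the bits of the hops adjacent to itself privately, and uses the original link string for the other hops. A code for $G'_h$ thus becomes a code for $G_h$ in which the views of the central relays are unchanged. This is all that Section \ref{conv} requires.

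Hence $C(G'_h)=U(G'_h)$ if and only if $h\in\cone_N$. By \cite[Theorem 1]{yashfe}, no algorithm decides, given $N$ and an integer vector, whether the vector lies in $\cone_N$. A vector that is not a polymatroid can be rejected directly, so the corollary follows.
\end{IEEEproof}

Call a code \emph{linear} if the link strings and private randomness are uniform vectors over a finite field, with $H(X_e)=nc_e+o(n)$, and every public message is a linear function of the speaker's data. The key maps may be arbitrary.

\begin{corollary}\label{fixed}
There is a graph with $53$ relays whose noiseless PINs have the following properties.
\begin{itemize}
\item[i)] The capacity is not a piecewise linear function of the link rates with finitely many polyhedral pieces.
\item[ii)] For some integer link rates, the capacity exceeds the supremum of the rates achievable by linear codes over all finite fields.
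\end{itemize}
\end{corollary}
\begin{IEEEproof}
Take $N=4$, so that there are $4+15+32+2=53$ relays. The link rates and $U(G_h)$ are linear in $h$. If i) failed, the set of polymatroids with $C(G_h)=U(G_h)$ would be a finite union of polyhedra. This set is the closed convex cone $\cone_4$, which would then be polyhedral. Mat\'u\v{s} \cite{matus} proved that it is not.

For ii), recall that Ingleton's inequality is a linear inequality that holds for the ranks of any four subspaces and fails for some entropy vector \cite{hammer}. The cone $\cone_4$ has nonempty interior, so it contains an integer vector $h$ that violates the inequality. By Theorem \ref{main}, $C(G_h)=U(G_h)$. For linear codes, the vector $\hat h$ in \eqref{hhat} is a limit of scaled subspace rank functions, and so it satisfies Ingleton's inequality. Its distance from $h$ is therefore at least a positive constant that depends only on $h$. By \eqref{lower} and \eqref{upper}, $\epsilon$ is bounded away from zero.
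\end{IEEEproof}

Part i) excludes any linear program in which, as in \cite{cn04}, the link rates enter linearly through the right-hand sides.

\begin{Remark}
For noiseless PINs with integer rates, undecidability persists if any $t$ relays may collude, for each fixed $t$. The cut-set bound now deletes $t$ relays. Add to $G_h$ another $t-1$ relays, each linked only to $A$ and $B$ at rate $(m+3)D$, and send a fresh string through each. A coalition that omits one of them leaves a path of that rate and misses its string. Any other coalition contains at most one old relay. So the cut-set bound and \eqref{equiv} are unchanged. For the converse, Alice publishes the strings of the new links and simulates the new relays, which gives a code for $G_h$.
\end{Remark}

A coarse approximation of the capacity is nevertheless easy. It follows from a multiroute flow argument in the style of \cite{kishimoto}.

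\begin{proposition}\label{half}
Every PIN satisfies $U(G)/2\leq C(G)\leq U(G)$.
\end{proposition}
\begin{IEEEproof}
The upper bound is the enhanced-model argument of \cite{xu}. Make the data of relay $v$ public, and merge the terminals on each side of a minimum cut of $G-v$. The conditional mutual information between the two sides is $\lambda(G-v)$ per sample, and it bounds the key rate \cite{ahlswede}.

For the lower bound, convert each link into a pairwise key of rate approaching $c_e$ \cite{nitinawarat}. Give each relay the vertex capacity $U(G)/2$. Any set of relays and links that separates $A$ from $B$ has capacity at least $U(G)$: either it contains two relays, or its links form a cut of some $G-v$. So there is a flow of value $U(G)$, at most half of which passes through any relay. Send independent strings along its paths and apply Lemma \ref{distill}.
\end{IEEEproof}

\section{Key Generation in Wireless Network}\label{iv}
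This section carries the results over to keys generated from estimates of fading channels.

\subsection{Model}
We use the training-based model of \cite{lai,xu} on an arbitrary simple graph $G$. Each link has a reciprocal, zero-mean real Gaussian gain of fixed positive variance. The gains are independent across links and fading blocks, and are independent of Eve's channels. In every block, terminal $v$ transmits a fixed number $\tau_v\geq1$ of known symbols at power $P$ in its own time slot. The receiver noises are independent standard Gaussians.

The estimate $Y_{e,v}$ at the end $v$ of $e=\{v,w\}$ is the gain plus Gaussian noise of variance $1/(\tau_wP)$. These estimates form a PIN with rates
\begin{equation}\label{snr}
c_e=\tfrac12\log P+O(1),\qquad P\to\infty.
\end{equation}
Let $C_P(G)$ be its private key capacity per fading block. The optimal \emph{multiplexing gain} is the limit of $C_P(G)/(\frac12\log P)$. The wireless channels are used only for training, while the public discussion is unrestricted.

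\subsection{Optimal Multiplexing Gain}
In this subsection, $C(G)$ and $U(G)$ refer to the unit PIN on $G$.

\begin{theorem}\label{wireless}
As $P\to\infty$, we have $C_P(G)=\frac12C(G)\log P+O(1)$.
\end{theorem}
\begin{IEEEproof}
By rescaling the block length, the noiseless PIN on $G$ with all rates equal to $c$ has capacity $c\,C(G)$. Quantizing the estimates finely and generating pairwise keys therefore gives $C_P(G)\geq C(G)\min_ec_e$.

For the reverse bound, we simulate the estimates from fair bits. Li and El Gamal \cite{li} showed that two real random variables with a joint log-concave density are conditionally independent given a discrete variable whose entropy exceeds their mutual information by at most $24$ bits. A discrete variable can be generated exactly by reading fair bits, with an expected number of reads at most its entropy plus two \cite{knuth}. Let $\Theta_e$ be the string read for link $e$. Its entropy equals its expected length and is at most $c_e+26$. The two estimates are independent given $\Theta_e$, so data processing gives
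\begin{equation}\label{seed}
H(\Theta_e|Y_{e,v})\leq H(\Theta_e)-c_e\leq26 .
\end{equation}

Suppose first that each link supplies infinitely many fair bits. Its ends parse $n$ copies of $\Theta_e$ and sample their estimates privately. The terminals then run a wireless code of achievable rate $R$. Given its parsed strings and its estimates, a relay's unread bits and sampling randomness are independent of the rest of the run. A relay has at most $M+1$ links. By \eqref{seed}, its equivocation about the key is thus at least $n(R-26(M+1))-o(n)$.

Now keep only $\lfloor n(\max_ec_e+27)\rfloor$ bits per link, and use default estimates if they run out. By the law of large numbers, the run is unchanged with probability tending to one. Since $\log|\mathcal K|=O(n)$, the equivocations decrease by at most $o(n)$. Lemma \ref{distill}, with $W=K_A$ and $\hat W=K_B$, gives
\[
(\max_ec_e+27)\,C(G)\geq R-26(M+1).
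\]
Let $R$ approach $C_P(G)$ and use \eqref{snr}.
\end{IEEEproof}

Theorem \ref{wireless}, Proposition \ref{half} and Corollary \ref{undec} give the following.

\begin{corollary}
The optimal multiplexing gain of training-based private key generation on $G$ lies between $U(G)/2$ and $U(G)$. No algorithm decides, given $G$, whether it equals $U(G)$.
\end{corollary}

\begin{Remark}
For $M$ parallel relays, the gain is $U(G)=M-1$, as found in \cite{xu}. The undecidable instances use the same fading model and the same training. Only the graph is different.
\end{Remark}

\section{Conclusion}\label{v}
We have studied private key generation with non-colluding relays on general PINs. Once the relays share sources with each other, the gap between the capacity and the cut-set bound can measure the distance of any polymatroid from the almost entropic cone. As a result, attainment of the bound is undecidable, the capacity of a fixed graph need not be piecewise linear, and linear discussion can be suboptimal. The undecidability extends to the multiplexing gain of training-based wireless schemes. It concerns exact comparison with the bound: we have not settled whether the capacity can be approximated to arbitrary precision, or whether the factor two in Proposition \ref{half} is the best possible.

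\begin{thebibliography}{99}
\bibitem{ye} C.~Ye and A.~Reznik, ``Group secret key generation algorithms,'' in \emph{Proc. IEEE ISIT}, 2007, pp. 2596--2600.
\bibitem{nitinawarat} S.~Nitinawarat, C.~Ye, A.~Barg, P.~Narayan, and A.~Reznik, ``Secret key generation for a pairwise independent network model,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~12, 2010.
\bibitem{ahlswede} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography. Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~4, 1993.
\bibitem{cn04} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~12, 2004.
\bibitem{lai} L.~Lai, Y.~Liang, and W.~Du, ``Cooperative key generation in wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~30, no.~8, 2012.
\bibitem{kato} G.~Kato, M.~Fujiwara, and T.~Tsurumaru, ``Advantage of the key relay protocol over secure network coding,'' arXiv:2111.13328, 2021.
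\bibitem{xu} P.~Xu, Z.~Ding, and X.~Dai, ``The private key capacity of a cooperative pairwise-independent network,'' arXiv preprint, Apr. 2015.
\bibitem{ando} Y.~Ando, E.~Chen, G.~Kato, T.~Tsurumaru, D.~Zhang, and D.~Zvada, ``Key relay and secure network coding: One-shot equivalence and separation on undirected networks,'' arXiv:2611.16776, 2026.
\bibitem{sayyari} R.~Sayyari and M.~Langberg, ``Secure (multiple) key-cast over networks: Multiple eavesdropping nodes,'' arXiv:2605.12209, 2026.
\bibitem{cui} T.~Cui, T.~Ho, and J.~Kliewer, ``On secure network coding with nonuniform or restricted wiretap sets,'' arXiv:0911.0467, 2009.
\bibitem{chan} T.~Chan and A.~Grant, ``Mission impossible: Computing the network coding capacity region,'' arXiv:0802.0030, 2008.
\bibitem{huang} W.~Huang, T.~Ho, M.~Langberg, and J.~Kliewer, ``On secure network coding with uniform wiretap sets,'' arXiv:1208.4390, 2012.
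\bibitem{yashfe} G.~Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302, 2025.
\bibitem{matus} F.~Mat\'u\v{s}, ``Infinitely many information inequalities,'' in \emph{Proc. IEEE ISIT}, 2007, pp. 41--44.
\bibitem{zy} Z.~Zhang and R.~W. Yeung, ``A non-Shannon-type conditional inequality of information quantities,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~6, 1997.
\bibitem{sw} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4, 1973.
\bibitem{bennett} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and U.~M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~6, 1995.
\bibitem{cn08} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiterminal channel models,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, 2008.
\bibitem{hammer} D.~Hammer, A.~Romashchenko, A.~Shen, and N.~Vereshchagin, ``Inequalities for Shannon entropy and Kolmogorov complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~60, no.~2, 2000.
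\bibitem{kishimoto} W.~Kishimoto, ``A method for obtaining the maximum multiroute flows in a network,'' \emph{Networks}, vol.~27, no.~4, 1996.
\bibitem{li} C.~T. Li and A.~El~Gamal, ``Distributed simulation of continuous random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~10, 2017.
\bibitem{knuth} D.~E. Knuth and A.~C. Yao, ``The complexity of nonuniform random number generation,'' in \emph{Algorithms and Complexity: New Directions and Recent Results}. Academic Press, 1976, pp. 357--428.
\end{thebibliography}
\end{document}
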